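# Mixtures of ϕ-Divergence-Risks Approximate Every Spectral Risk with an Order-Optimal Number of Auxiliary Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—The policy gradient method of Ni and Lai for ϕ-Divergence-Risk (PhiD-R) keeps two auxiliary scalars beside the policy. We determine what $k$ scalars can achieve when the objective is a spectral risk measure. We consider all schemes whose updates average a function of the auxiliary parameters and the total cost of one trajectory, and whose auxiliary recursion has a rest point for every finitely supported cost law on $[0,1]$. For every spectral risk measure and every $C>1$, if such a scheme with $k$ parameters determines the risk within a factor $C$, then so does a convex combination of at most $625(k+1)$ PhiD-Rs. The factor $C$ is unchanged, and each component uses two parameters. The optimal count is characterized, up to universal constants, by a randomized quantization of the spectrum. For spectra bounded by $\kappa$, the worst-case count has order $1+\ln\kappa/(C\ln C)$. For the Wang transform, the factor $1+\epsilon$ takes $\Theta(\epsilon^{-2})$ parameters as $\epsilon\to0$. These results count parameters. They do not give convergence rates, and they do not cover updates that sort a batch.

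**Index Terms**—risk-sensitive, ϕ-divergence, spectral risk, stochastic approximation, lower bounds

## I. INTRODUCTION

Risk-sensitive reinforcement learning (RL) minimizes a risk measure of the total cost. Since a risk measure is not an expectation, a policy gradient method must learn something about the cost distribution along with the policy. For Conditional Value-at-Risk (CVaR), one threshold is enough [2]. Ni and Lai [1] use two scalars for the whole PhiD-R class. They present this small number as an advantage over the general method of [3].

Spectral risk measures [4], such as the Wang transform [5], form another widely used coherent class. Each is a mixture of CVaRs, usually of a continuum of them, and its standard representation involves an unknown function [6]. The usual remedy is to discretize the spectrum and keep finitely many thresholds [7]. The method of [1] suggests a second option: run several copies of its two-parameter update, each with its own ϕ. One could also use saddle-point updates, or updates that are not gradients at all. This raises the following question:

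*For a given spectral risk measure and accuracy, how many auxiliary parameters are necessary, and how much can any scheme save over copies of the PhiD-R update?*

For schemes that average per-trajectory terms, as the algorithm of [1] does, we show that the saving is at most a universal constant factor. This holds separately for each spectral risk measure and each multiplicative accuracy. The proof turns an arbitrary scheme into a randomized quantizer of the spectrum, and then turns the quantizer into a mixture of PhiD-Rs of the same accuracy. The quantizer also gives matching upper and lower bounds for specific risk measures.

General divergences are essential to this result. No finite mixture of CVaRs approximates the Wang transform within any finite factor. For spectra bounded by $\kappa$, a fixed number of CVaRs can lose a power of $\kappa$, whereas a fixed number of PhiD-Rs loses $O(1+\ln\kappa)$.

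The closest earlier results concern exact representation. Fissler and Ziegel [8] show that a mixture of $m$ CVaRs is elicitable using $m+1$ coordinates, and Frongillo and Kash [9] prove matching lower bounds. These bounds, and those of [10], use the affine structure of level sets. We borrow that idea and combine it with the sparsity of extreme points of moment sets [11]. On the approximation side, Kim et al. [7] obtain additive error $O(\kappa/m)$ from an $m$-level discretization of a spectrum bounded by $\kappa$. We know of no earlier result that determines the number of parameters needed for a given approximation factor.

We also draw on the correspondence between divergence risks and Orlicz norms [12], [13]. Lemma 2 is a version of the standard Young function with a prescribed fundamental function, used for risk measures in [13]. The integral in Proposition 1 is in the spirit of Lorentz's criterion for a Lorentz space to be an Orlicz space [14]. Quantizers that approximately preserve a given divergence are studied in [15]. Ours are randomized and handle all hockey-stick divergences at once.

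Section II fixes notation, and Section III defines the class of schemes. Section IV states the main theorem, Section V derives the rates, and Section VI concludes. Full proofs are in the appendices.

## II. PRELIMINARIES

### A. Spectral Risk Measures

Costs are bounded nonnegative random variables on an atomless probability space. A *spectrum* is a nonincreasing, right-continuous function $\sigma:(0,1)\to[0,\infty)$ with integral one. Its distortion function and risk measure are

$$g(t)=\int_0^t\sigma,\qquad \rho(Z)=\int_0^\infty g\big(\mathbb P(Z>x)\big)\,dx .$$

The function $g$ is continuous and concave, and $g(t)/t$ is nonincreasing. We write $\rho(P)$ when $Z$ has law $P$.

For $y\ge0$, let $p(y)$ be the length of the set $\{\sigma>y\}$. Then $\sigma(t)>y$ if and only if $t<p(y)$, and

$$g(t)=\int_0^\infty\min\{t,p(y)\}\,dy,$$

$$H(y):=\max_{t\in[0,1]}\{g(t)-yt\}=\int_0^1(\sigma-y)^+=\int_y^\infty p(z)\,dz. \tag{1}$$

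The maximum is attained at $t=p(y)$.

### B. ϕ-Divergence-Risk

Let $\phi$ be closed and convex, with $\phi(1)=0$ and $\phi=+\infty$ on $(-\infty,0)$. For $\beta>0$,

$$\text{PhiD-R}_{\phi,\beta}(Z)=\sup\{\mathbb E[qZ]:\ \mathbb Eq=1,\ \mathbb E\phi(q)\le\beta\}.$$

CVaR is the case in which $\phi$ is zero on an interval $[0,c]$ and infinite elsewhere. The algorithm of [1] is built on the representation from [17, Theorem 5.1], which after the substitution $\tau=\nu(\omega-\beta)$ reads

$$\text{PhiD-R}_{\phi,\beta}(Z)=\inf_{\nu>0,\ \tau\in\mathbb R}\ \mathbb E\Big[\tau+\nu\beta+\nu\phi^*\Big(\frac{Z-\tau}{\nu}\Big)\Big]. \tag{2}$$

## III. PROBLEM STATEMENT

Consider a Markov decision process (MDP) with policy parameter $\theta$, trajectory law $\mathbb P_\theta$ and total cost $J(\xi)\in[0,1]$. We study algorithms that draw trajectories $\xi_1,\dots,\xi_N$ and update

$$w\leftarrow\Gamma_W\Big[w+\frac{\zeta}{N}\sum_{j}h_j\Big],\qquad h_j\in\mathcal H\big(w,J(\xi_j)\big),$$

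$$\theta\leftarrow\Gamma_\Theta\Big[\theta-\frac{\zeta'}{N}\sum_j\ell\big(w,J(\xi_j)\big)\nabla_\theta\log\mathbb P_\theta(\xi_j)\Big].$$

Here $\Gamma$ denotes projection. Step sizes play no role below, so when $W$ is a box its coordinates may run on different time scales. Let $\mathcal P$ be the set of finitely supported laws on $[0,1]$.

**Definition 1.** A *$k$-parameter scheme* consists of a closed convex set $W\subseteq\mathbb R^k$, convex sets $\mathcal H(w,z)\subseteq\mathbb R^k$, and a function $\ell:W\times[0,1]\to\mathbb R\cup\{+\infty\}$. A point $w$ is a *rest point* for $P\in\mathcal P$ if

- $\ell(w,\cdot)$ is finite on the support of $P$, and
- there is a selection $h(z)\in\mathcal H(w,z)$ on that support such that $\mathbb E_Ph(Z)$ lies in the normal cone of $W$ at $w$.

Every $P\in\mathcal P$ is required to have a rest point.

Multi-time-scale analyses such as those of [1], [18] presuppose the last requirement. The definition imposes no smoothness or gradient structure. Algorithm 1 of [1], with its projection box fixed, has this form with $k=2$.

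**Definition 2.** Two laws $P,P'\in\mathcal P$ are *indistinguishable* if they have a common rest point $w$ with $\mathbb E_P\ell(w,Z)=\mathbb E_{P'}\ell(w,Z)$. A scheme *resolves $\rho$ within a factor $C$* if $\rho(P)\le C\rho(P')$ for all indistinguishable $P,P'$.

This is a weak requirement, which makes lower bounds against it strong. It holds whenever some estimate between $\rho(P)$ and $C\rho(P)$ can be read off from a rest point $w$ and the mean of $\ell(w,Z)$.

Its failure has a direct meaning in RL. Take an MDP with one decision and two actions, whose cost laws $P$ and $P'$ are indistinguishable. By convexity, $w$ is a rest point for every mixture of $P$ and $P'$. The mean policy update at $w$ is $-\nabla_\theta\mathbb E_\theta\ell(w,J)=0$. So *every* policy is an equilibrium of the mean dynamics, although one action is more than $C$ times as risky as the other.

For $C>1$ we compare two numbers, each taken to be $\infty$ when no candidate exists:

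- $K(\rho,C)$ is the least $k$ such that some $k$-parameter scheme resolves $\rho$ within $C$.
- $M(\rho,C)$ is the least $m$ such that some convex combination $R$ of $m$ PhiD-Rs satisfies $\rho(Z)\le R(Z)\le C\rho(Z)$ for all bounded $Z\ge0$.

A policy that minimizes such an $R$ is $C$-optimal for $\rho$, in any policy class and any MDP with bounded nonnegative total cost.

Definition 1 excludes updates that are nonlinear in the batch, such as the sample-average method of [3] or multi-observation losses [16].

## IV. OPTIMALITY OF PHID-R MIXTURES

Both numbers turn out to be governed by a quantity that involves only the spectrum.

**Definition 3.** A *$C$-quantizer* for $\rho$ is a random finite set $T$, with $\{0,1\}\subseteq T\subseteq[0,1]$, such that

$$H(y)\le\mathbb E\max_{t\in T}\{Cg(t)-yt\}\qquad\text{for all }y\ge0. \tag{3}$$

Let $n(\rho,C)$ be the infimum of $\mathbb E|T\cap(0,1)|$ over all $C$-quantizers.

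To explain the name, let $\sigma_T$ be the average of $\sigma$ between consecutive points of $T$. The maximum in (3) equals $\int_0^1(C\sigma_T-y)^+$. Thus (3) says that scaling the quantized density by $C$ restores, on average, every hockey-stick divergence of $\sigma$.

**Theorem 1.** *For every spectral risk measure $\rho$ and every $C>1$,*

$$n(\rho,C)-1\le K(\rho,C)\le2M(\rho,C),\qquad M(\rho,C)\le600\,n(\rho,C)+25 .$$

*In particular, the three numbers are finite together, and*

$$\tfrac12K(\rho,C)\le M(\rho,C)\le625\,\big(K(\rho,C)+1\big).$$

*Proof Sketch.* A mixture of $m$ PhiD-Rs is evaluated exactly by $m$ copies of the two-parameter update (Appendix A). This gives $K\le2M$.

For the lower bound, a $k$-parameter scheme cannot distinguish a given law from a suitable law with $k+2$ atoms. The tail probabilities of the latter form a set with at most $k+1$ interior points. A minimax argument combines these sets into one $C$-quantizer.

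For the construction, we cut $(0,1)$ into cells that the quantizer rarely visits, and slice $\sigma$ horizontally into layers. Each cell gives at most 24 layers. All but one can be replaced by a CVaR. The remaining layer may span arbitrarily many scales of probability, and we replace it by a single PhiD-R whose ϕ is read off from $g$. The errors of different layers occur at disjoint tail probabilities, so they do not accumulate. Appendix B gives the details.

## V. RATES FOR SPECIFIC RISK MEASURES

Theorem 1 reduces the problem to estimating $n(\rho,C)$. The next proposition suffices for all our examples. The results of this section are proved in Appendix D.

**Proposition 1.** *Let $\rho$ be spectral and $C>1$.*

*1) Let $S\subseteq(0,1)$ and $v:S\to(0,1]$ be measurable, with $\sigma(t)>Cg(v(t))/v(t)$ on $S$. Then*

$$n(\rho,C)+2\ge\int_S\frac{dt}{v(t)}. \tag{4}$$

*2) Write $C=\eta^l$ with an integer $l\ge1$. Let $t_0=1$. For each $j\ge1$ with $\eta^j<\sup\sigma$, define $t_j$ by $g(t_j)/t_j=\eta^j$. Then, summing over those $j\ge l$ for which $t_j$ is defined,*

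$$n(\rho,C)\le\sum_{j\ge l}\frac{t_j}{\eta\,t_{j+1-l}}. \tag{5}$$

### A. Bounded Spectra

**Corollary 1.** *For all $\kappa\ge1$ and $C>1$,*

$$\frac{\ln\kappa}{e^2C\ln C}-4\ \le\ \sup_{\sigma\le\kappa}K(\rho,C)\ \le\ 2\sup_{\sigma\le\kappa}M(\rho,C)\ \le\ \frac{1200\ln\kappa}{C\ln C}+50 .$$

For example, 625 PhiD-Rs always achieve $C=\max\{e,\ln\kappa\}$.

Mixtures of CVaRs do much worse. Let $g(t)=\min\{\kappa t,\sqrt t\}$. The distortion function of a mixture of $m$ CVaRs has the form $u_0+u_1t$, with $u_0,u_1\ge0$, on some subinterval of $[\kappa^{-2},1]$ whose endpoints have ratio $r=\kappa^{2/(m+1)}$. At one of these endpoints, $(u_0+u_1t)/\sqrt t$ is at least $r^{1/4}/2$ times its value at their geometric mean. Such a mixture therefore needs $C\ge\frac12\kappa^{1/(2m+2)}$.

### B. The Wang Transform

Let $d(t)=1-t\sigma(t)/g(t)$. This quantity measures how far $g$ is from linear at scale $t$.

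**Corollary 2.** *Suppose that for some $s\in(0,1)$ and $c_1,c_2>0$,*

$$c_1\big(\ln(e/t)\big)^{-s}\le d(t)\le c_2\big(\ln(e/t)\big)^{-s}\qquad\text{for all }t\in(0,1).$$

*Then $K(\rho,1+\epsilon)$ and $M(\rho,1+\epsilon)$ are $\Theta(\epsilon^{-1/s})$ as $\epsilon\to0$, with constants depending on $s,c_1,c_2$. For the Wang transform $g(t)=\Phi(\Phi^{-1}(t)+\lambda)$, where $\Phi$ is the standard normal distribution function and $\lambda>0$ is fixed, both are $\Theta(\epsilon^{-2})$.*

The Wang transform has $g(t)/t\to\infty$ as $t\to0$. This ratio is bounded for every finite mixture of CVaRs, so no such mixture attains any finite $C$.

### C. Sharp Thresholds

The same $C$ appears on both sides of Theorem 1. This matters, because an arbitrarily small change in $C$ can make the number of parameters infinite.

**Corollary 3.** *For every $c>0$ there is a spectral risk measure with $M(\rho,C)<\infty$ for all $C>e^c$, and $K(\rho,C)=\infty$ for all $1<C<e^c$.*

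## VI. CONCLUSION

For spectral risk measures, the two-parameter update of [1] is an order-optimal building block. No scheme of the form in Definition 1 reaches a given factor with fewer parameters, up to universal constants. We have not optimized the constants. The theorem does not address the speed of convergence, and it does not remove local optima in the policy parameter.

## APPENDIX A
## THE SCHEME OF A MIXTURE

For one PhiD-R, take $w=(\tau,\nu)\in\mathbb R\times[0,\infty)$ and

$$\ell(w,z)=\tau+\nu\beta+\sup_{(q,r):\,r\ge\phi(q)}\{q(z-\tau)-\nu r\}.$$

For $\nu>0$ this is the integrand in (2). Let $\mathcal H(w,z)$ consist of the vectors $(q-1,\,r-\beta)$ for which $(q,r)$ attains the supremum. These are negative subgradients of the convex function $\ell(\cdot,z)$. The rest point conditions are

$$\mathbb Eq=1,\qquad\mathbb Er\le\beta,\qquad\nu(\beta-\mathbb Er)=0 .$$

At a rest point, $q$ is a feasible density and $\mathbb E\ell(w,Z)=\mathbb E[qZ]$. The definition of $\ell$ also gives $\mathbb E[q'Z]\le\mathbb E\ell(w,Z)$ for every feasible $q'$. Hence $\mathbb E\ell(w,Z)=\text{PhiD-R}_{\phi,\beta}(Z)$.

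Rest points exist for every $P\in\mathcal P$. The conditions above are the Kuhn–Tucker conditions of the finite-dimensional convex program defining the risk, and its maximum is attained by compactness. If $1$ is interior to $\operatorname{dom}\phi$, Slater's condition holds and multipliers exist [19, Theorem 28.2]. Otherwise $\operatorname{dom}\phi$ lies in $[0,1]$ or in $[1,\infty)$. We then take $(q,r)=(1,0)$, with $w=(0,0)$ or $w=(1,0)$, respectively.

For a convex combination $R$ of $m$ PhiD-Rs, concatenate the parameters and take the same combination of the functions $\ell$. Then $\mathbb E\ell(w,Z)=R(Z)$ at every rest point. If $\rho\le R\le C\rho$, indistinguishable laws satisfy

$$\rho(P)\le R(P)=R(P')\le C\rho(P').$$

This proves $K\le2M$.

## APPENDIX B
## PROOF OF THEOREM 1

### A. From a Scheme to a Quantizer

Suppose that a $k$-parameter scheme resolves $\rho$ within $C$. Fix slopes $0\le y_1<\dots<y_I$ and weights $m_1,\dots,m_I>0$ with sum one. Put $z_j=m_1+\dots+m_j$.

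Let $P$ be the law on $\{0,z_1,\dots,z_I\}$ with $P(Z\ge z_j)=p(y_j)$. Define $u(0)=0$ and $u(z_j)=\sum_{i\le j}m_iy_i$. Any law $P'$ on these points, with $t_j=P'(Z\ge z_j)$, satisfies

$$\rho(P')=\sum_jm_jg(t_j),\qquad\mathbb E_{P'}u=\sum_jm_jy_jt_j .$$

Choose a rest point $w$ for $P$, with selection $h$. Consider the laws on the support of $P$ that give $h$ and $\ell(w,\cdot)$ the same means as $P$ does. All of them are indistinguishable from $P$. They form a polytope defined by nonnegativity and $k+2$ linear equations, including total mass.

Let $P'$ be a vertex of this polytope minimizing $\mathbb E_{P'}u$. It has at most $k+2$ atoms, so its tail probabilities $t_j$ take at most $k+1$ values in $(0,1)$. Let $T$ consist of these values together with $0$ and $1$, and write $H_T(y)=\max_{t\in T}\{Cg(t)-yt\}$. Then

$$\sum_jm_jH(y_j)=\rho(P)-\mathbb E_Pu\le C\rho(P')-\mathbb E_{P'}u\le\sum_jm_jH_T(y_j). \tag{6}$$

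Parameterize such sets $T$ by the compact cube $[0,1]^{k+1}$, on which $H_T(y)$ is continuous. Fix finitely many slopes. As the law of $T$ varies, the vectors $(\mathbb EH_T(y_j)-H(y_j))_j$ form a compact convex set. If this set missed the nonnegative orthant, strict separation would give weights contradicting (6), after zero weights are discarded.

Thus (3) can be met on any finite set of slopes. Each constraint is weakly closed, and the laws on the cube form a weakly compact set. So one law meets all the constraints, and $n(\rho,C)\le k+1$.

### B. Layers

We now construct the mixture. Put $\delta=C-1$. A *layer* is an interval $L\subseteq(0,\infty)$ of slopes, of length $|L|$. Define

$$\sigma_L(t)=\int_L\mathbf 1\{t<p(y)\}\,dy,\qquad g_L(t)=\int_L\min\{t,p(y)\}\,dy,\qquad m_L=\int_Lp(y)\,dy.$$

Let $p_L^-$ and $p_L^+$ be the infimum and supremum of $p$ on $L$. Layers with $m_L=0$ are discarded.

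Given a closed convex function $\psi_L\ge0$ and a finite number $\beta_L>\int_0^1\psi_L(\sigma_L)$, set

$$\mathcal U_L=\{q:\ 0\le q\le|L|,\ \mathbb Eq=m_L,\ \mathbb E\psi_L(q)\le\beta_L\},\qquad R_L(Z)=\sup_{q\in\mathcal U_L}\mathbb E[qZ].$$

Then $R_L/m_L$ is a PhiD-R. Its generator is $\phi(x)=\psi_L(m_Lx)-\psi_L(m_L)$ for $0\le x\le|L|/m_L$, and $+\infty$ elsewhere. Its radius $\beta_L-\psi_L(m_L)$ is positive by Jensen's inequality. When $\psi_L=0$, it is a CVaR.

For $q\in\mathcal U_L$ and an event $F$ of probability $t$, we have $\mathbb E[q\mathbf 1_F]\le\min\{|L|t,m_L\}$. Therefore

$$\mathbb E[q\mathbf 1_F]-g_L(t)\le\min\Big\{\int_L(t-p(y))^+dy,\ \int_L(p(y)-t)^+dy\Big\}. \tag{7}$$

The right side vanishes unless $p_L^-<t<p_L^+$. Call $L$ *admissible* if $\psi_L$ and $\beta_L$ can be chosen so that

$$\mathbb E[q\mathbf 1_F]\le g_L(t)+\delta g(t)\quad\text{whenever }q\in\mathcal U_L\text{ and }t=\mathbb P(F)\in(p_L^-,p_L^+). \tag{8}$$

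Suppose that $\{y>0:p(y)>0\}$ is partitioned into finitely many admissible layers, and let $R=\sum_LR_L$. Since $\sum_Lm_L=1$, this is a convex combination of PhiD-Rs. We claim that $\rho\le R\le C\rho$.

For the lower bound, write $Z$ as a nonincreasing function of a uniform variable $U$. Then $\sigma_L(U)\in\mathcal U_L$, so $R(Z)\ge\mathbb E[\sigma(U)Z]=\rho(Z)$.

For the upper bound, note that the intervals $(p_L^-,p_L^+)$ are disjoint. For any $q_L\in\mathcal U_L$, (7) and (8) thus give

$$\sum_L\mathbb E[q_L\mathbf 1_F]\le g(\mathbb P(F))+\delta g(\mathbb P(F))=Cg(\mathbb P(F)).$$

Integrating over the events $F=\{Z>x\}$ yields $R(Z)\le C\rho(Z)$.

It remains to find a partition into few admissible layers.

### C. Cells and CVaR Layers

Let $T$ be a $C$-quantizer. Let $\mu(\cdot)=\mathbb E|T\cap\cdot|$ be its intensity measure on $(0,1)$, with total mass $n'<\infty$. Define $a_0=0$ and

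$$a_i=\sup\{x\le1:\ \mu((a_{i-1},x))\le1/24\},$$

stopping when $a_i=1$. If $a_i<1$, then $\mu((a_{i-1},a_i])\ge1/24$. We therefore obtain at most $24n'+1$ open *cells*, each of mass at most $1/24$.

Each set $\{y>0:p(y)=a_i\}$, $i\ge1$, is an admissible layer, because (8) is vacuous for it. Now fix a cell $(a,b)$ and let $Y=\{y>0:a<p(y)<b\}$. We split $Y$ into at most 24 admissible layers. Put

$$y_c=\frac{g(b)-g(a)}{b-a},\qquad A(y)=\int_y^\infty(p(z)-a)^+dz,\qquad B(y)=\int_0^y(b-p(z))^+dz .$$

For $y\in Y$, define $e_y(t)=H(y)-g(t)+yt$. This function is convex and nonnegative, and it vanishes at $p(y)$. By (1),

$$e_y(a)=A(y),\qquad e_y(b)=B(y),\qquad A(y)-B(y)=(b-a)(y_c-y).$$

Applying (3) at the slope $Cy$ gives

$$g(p(y))-Cy\,p(y)\le H(Cy)\le C\Big(H(y)-\mathbb E\min_{t\in T}e_y(t)\Big).$$

Hence $\mathbb E\min_Te_y\le\delta g(p(y))$. With probability at least $1/2$, the set $T$ misses the cell, and then $\min_Te_y\ge\min\{A(y),B(y)\}$. Consequently, for $y\in Y$,

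$$B(y)\le2\delta g(p(y))\ \text{ if }y\le y_c,\qquad A(y)\le2\delta g(p(y))\ \text{ if }y\ge y_c. \tag{9}$$

By (7), a layer $L\subseteq Y$ is admissible with $\psi_L=0$ if any one of the following holds:

- (a) $\int_L(b-p)\le\delta g(p_L^-)$;
- (b) $\int_L(p-a)\le\delta g(p_L^-)$;
- (c) $|L|\,t\le\delta g(t)$ for all $t\le b$.

We divide $Y$ into five intervals, some of which may be empty.

*1) $y\le y_c$.* Here $B$ is nondecreasing and $g(p(y))$ is nonincreasing. By (9), the integral of $b-p$ over this interval is at most $2\delta g(\inf p)$, where the infimum is over the interval. Halving the integral gives two layers satisfying (a).

*2) $y_c<y\le Cy_c$.* The length is at most $\delta y_c$, and $y_c\le g(b)/b\le g(t)/t$ for $t\le b$. This is one layer satisfying (c).

*3) $y>Cy_c$ and $p(y)\ge b/8$.* By (9), the integral of $p-a$ is at most $2\delta g(b)\le16\delta g(b/8)$. This gives 16 layers satisfying (b).

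*4) $y>Cy_c$, $p(y)<b/8$ and $A(y)\le4\delta g(a)$.* The integral of $p-a$ is at most $4\delta g(a)$. This gives four layers satisfying (b).

*5) $y>Cy_c$, $p(y)<b/8$ and $A(y)>4\delta g(a)$.* We show next that this whole interval is one admissible layer.

### D. The Divergence Layer

Call the fifth interval $L$, and let its endpoints be $y_-<y_+$. Continuity of $A$ gives

$$A(y_+)=4\delta g(a),\qquad H(y_+)=A(y_+)+g(a)-y_+a. \tag{10}$$

The value $y_+=\infty$ is possible only if $a=0$. In that case we read $A(y_+)$, $H(y_+)$ and $y_+a$ as zero.

Put $y_0=Cy_c\le y_-$ and $\Delta=b-a$, and define

$$f(x)=C\big(g(a+x)-g(a)\big),\qquad0\le x\le\Delta .$$

Note that $f(\Delta)/\Delta=y_0$. Let $\psi$ be the function that Lemma 2 in Appendix C associates with $f$.

*Step 1: the layer has small divergence.* Let $y\in[y_0,y_+)$. Then $A(y)>4\delta g(a)$, so $p(y)>a$. Also $p(y)<b$, because $y\ge y_c$. Thus $y\in Y$.

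For $t\le a$, we have $Cg(t)-yt\le Cg(a)-ya$, because $\sigma>y$ on $(0,a)$. The same inequality holds for $t\ge b$, because there $g(t)-g(a)\le y_c(t-a)$. Hence (3) implies

$$A(y)\le\delta g(a)+\Lambda(y),\qquad\Lambda(y):=\int_{(a,b)}\big(f(t-a)-y(t-a)\big)^+\mu(dt).$$

Since $\delta g(a)<A(y)/4$, we obtain $A(y)\le\frac43\Lambda(y)$.

Moreover, $p(y)>2a$. Otherwise (9) would give $A(y)\le2\delta g(2a)\le4\delta g(a)$. So $p\le2(p-a)$ on $[y_0,y_+)$, and

$$\int_0^1\big(\min\{\sigma,y_+\}-y\big)^+=\int_y^{y_+}p(z)\,dz\le2A(y)\le\tfrac83\Lambda(y).$$

For $y\ge y_+$ the leftmost integral is zero. Lemmas 1 and 2 now give

$$\int_0^1\psi\big(\min\{\sigma,y_+\}\big)\le\tfrac83\,\mu((a,b))\le\tfrac19. \tag{11}$$

*Step 2: the uncertainty set.* Take

$$\psi_L(q)=\psi(y_-+q),\qquad\beta_L=\int_0^1\psi_L(\sigma_L)+\tfrac1{100}.$$

The function $y_-+\sigma_L$ equals $\min\{\sigma,y_+\}$ on $(0,p(y_-))$ and equals $y_-$ elsewhere. By (11), $\psi(y_-)$ is finite and

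$$\beta_L\le\tfrac19+\tfrac1{100}+\big(1-p(y_-)\big)\psi(y_-).$$

Let $q\in\mathcal U_L$ and $t=\mathbb P(F)\in(p_L^-,p_L^+)$. Put $\bar y=y_-+\mathbb E[q\mid F]$, so that $\bar y\le y_+$. Jensen's inequality and monotonicity of $\psi$ give $t\psi(\bar y)+(1-t)\psi(y_-)\le\beta_L$. Since $t\le p(y_-)$,

$$t\psi(\bar y)\le\tfrac19+\tfrac1{100}<\tfrac18. \tag{12}$$

*Step 3: verification of (8).* Suppose that (8) fails for this $q$ and $F$. For $t\in(p_L^-,p_L^+)$, we have $g_L(t)=g(t)-H(y_+)-y_-t$. The failure therefore means that $\bar yt>Cg(t)-H(y_+)$.

Put $x=t-a$. Since $a<t<b/8$, we have $0<x\le\Delta/8$. Using $\bar y\le y_+$ and (10),

$$\bar yx>Cg(t)-H(y_+)-y_+a=f(x)+\delta g(a)-A(y_+)=f(x)-\tfrac34A(y_+). \tag{13}$$

The slope $y_*=\sigma(t)$ is a supergradient of $g$ at $t$. Since $t>p_L^-$, we have $y_*\le y$ for some $y\in L$. Hence

$$g(t)-g(a)-y_*x=A(y_*)\ge A(y_+).$$

By concavity,

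$$g(a+4x)-g(a)\le g(t)-g(a)+3y_*x\le4\big(g(t)-g(a)\big)-3A(y_+).$$

Multiplying by $C/4$ and using $C\ge1$ gives $f(4x)/4\le f(x)-\frac34A(y_+)$. With (13), this shows that $\bar y>f(4x)/(4x)$. Lemma 2 then gives

$$\psi(\bar y)\ge\frac1{4x}-\frac1\Delta\ge\frac1{8x}\ge\frac1{8t},$$

which contradicts (12). Thus $L$ is admissible.

### E. Counting

Each cell contributes at most $2+1+16+4+1=24$ layers, and its right endpoint contributes one more. Hence $M(\rho,C)\le25(24n'+1)$. Taking the infimum over quantizers gives $M\le600n+25$. Together with Part A and Appendix A, this proves Theorem 1. ∎

## APPENDIX C
## TECHNICAL LEMMAS

In both lemmas, $f$ is continuous, concave and nondecreasing on $[0,\Delta]$, with $f(0)=0$.

**Lemma 1.** *Let $\chi\ge0$ be a measurable function on $(0,1)$, let $\mu$ be a finite measure on $(0,\Delta]$, and let $y_0\ge0$. Suppose that*

$$\int_0^1(\chi-y)^+\le\int\big(f(x)-yx\big)^+\mu(dx)\qquad\text{for all }y\ge y_0.$$

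*Then every closed convex $\psi:[0,\infty)\to[0,\infty]$ that vanishes on $[0,y_0]$ satisfies*

$$\int_0^1\psi(\chi)\le\int x\,\psi\big(f(x)/x\big)\,\mu(dx).$$

*Proof.* The hypothesis is the claim for the functions $(\cdot-y)^+$ with $y\ge y_0$. A general $\psi$ is the supremum of countably many affine minorants. The maximum of zero and finitely many of them is convex and piecewise linear, and it vanishes on $[0,y_0]$. It is therefore a nonnegative combination of the functions $(\cdot-y)^+$ with $y\ge y_0$. Monotone convergence completes the proof. ∎

**Lemma 2.** *There is a closed convex nondecreasing function $\psi:[0,\infty)\to[0,\infty]$, vanishing on $[0,f(\Delta)/\Delta]$, such that for every $x\in(0,\Delta]$,*

$$x\,\psi\big(f(x)/x\big)\le1,\qquad\psi(y)\ge\frac1x-\frac1\Delta\ \text{ whenever }y>\frac{f(x)}x .$$

*Proof.* The perspective $G(r)=rf(1/r)$ is continuous, concave and nondecreasing for $r\ge1/\Delta$. Define

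$$\psi(y)=\min\{s\ge0:\ y\le G(s+1/\Delta)\},$$

with value $+\infty$ if the set is empty. The epigraph of $\psi$ is closed and convex. The remaining claims follow from $G(1/x)=f(x)/x$ and the monotonicity of $G$. ∎

## APPENDIX D
## PROOFS OF THE RATES

### A. Proof of Proposition 1

*1)* Take a $C$-quantizer with finite intensity measure $\mu$, and add a unit atom at $1$ to obtain $\mu'$. Bounding the maximum in (3) by a sum of positive parts gives

$$H(y)\le\int\big(Cg(t)-yt\big)^+\mu'(dt).$$

Apply Lemmas 1 and 2 with $f=Cg$ and $\Delta=1$. They yield

$$\mu((0,1))+1\ge\int_0^1\psi(\sigma)\ge\int_S\Big(\frac1{v(t)}-1\Big)dt,$$

which implies (4).

*2)* Assume that the sum in (5) is finite. For each $j$ in the sum, put $i=j+1-l$ and include $t_i$ in $T$ with probability $t_j/(\eta t_i)$, independently. Always include $0$ and $1$. The set $T$ is almost surely finite, and its expected number of interior points is the right side of (5).

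Given $t\in(0,1]$, let $j$ be the largest index with $t_j\ge t$. Then $g(t)\le\min\{\eta^jt_j,\ \eta^{j+1}t\}$. Considering $t\le t_j/\eta$ and $t\ge t_j/\eta$ separately gives, for all $y\ge0$,

$$g(t)-yt\le\frac{t_j}\eta\big(\eta^{j+1}-y\big)^+ .$$

If $j<l$, the right side is at most $(C-y)^+$, which the points $0$ and $1$ supply. If $j\ge l$, it equals

$$\frac{t_j}{\eta t_i}\big(Cg(t_i)-yt_i\big)^+\le\mathbb E\max_{t'\in T}\{Cg(t')-yt'\}.$$

Maximizing over $t$ proves (3). ∎

### B. Proof of Corollary 1

Take $l=1$ in (5). There are at most $\ln\kappa/\ln C$ terms, each equal to $1/C$. Theorem 1 gives the upper bound.

For the lower bound, let $r=1+1/\ln C$ and $\alpha=1-1/r$, and take $g(t)=\min\{\kappa t,t^\alpha\}$. Then $\sigma\le\kappa$, and $\sigma(t)=\alpha t^{\alpha-1}$ for $t>\kappa^{-r}$.

For any $D>(C/\alpha)^r$, we may use (4) with $S=(\kappa^{-r},1/D)$ and $v(t)=Dt$. This gives

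$$n+2\ge\frac{r\ln\kappa-\ln D}{D}\ge\frac{r\ln\kappa}D-1,$$

which is also true when $S$ is empty. Now let $D$ decrease to $(C/\alpha)^r$. We have $C^r=eC$ and

$$r\alpha^r=(r-1)\alpha^{r-1}\ge\frac1{e\ln C}.$$

Thus $n+3\ge\ln\kappa/(e^2C\ln C)$. Finally, $K\ge n-1$. ∎

### C. Proof of Corollary 2

Use the coordinate $x=\ln(e/t)\ge1$, and regard $d$ as a function of $x$. Then

$$\ln\frac{g(t)}t=\int_1^xd,\qquad\sigma(t)=\frac{g(t)}t\,(1-d(x)). \tag{14}$$

*Lower bound.* Let $\ln D=(2c_2+1)/c_1$ and $x_0=\max\{1+\ln D,\,(2c_2)^{1/s}\}$. For $x>x_0$, we have $Dt<1$ and $d(x)\le1/2$. By (14),

$$\ln\sigma(t)-\ln\frac{g(Dt)}{Dt}\ge(c_1\ln D-2c_2)\,x^{-s}=x^{-s}.$$

This exceeds $\ln(1+\epsilon)$ when $x\le\epsilon^{-1/s}$. Applying (4) with $v(t)=Dt$ gives $n+2\ge(\epsilon^{-1/s}-x_0)/D$.

*Upper bound.* Let $\epsilon\le1$. Take $l=2$ and $\eta=\sqrt{1+\epsilon}$, so that $\ln\eta\ge\epsilon/3$. Write $x_i=\ln(e/t_i)$. By (14),

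$$i\ln\eta\le\frac{c_2x_i^{1-s}}{1-s},\qquad\ln\eta\le c_2x_i^{-s}(x_{i+1}-x_i).$$

Together these give $x_{i+1}-x_i\ge c_3(i\epsilon^{1/s})^{s/(1-s)}$, where $c_3>0$ depends only on $s$ and $c_2$. By (5),

$$n\le\sum_{i\ge1}e^{-(x_{i+1}-x_i)}\le\epsilon^{-1/s}\int_0^\infty e^{-c_3u^{s/(1-s)}}du .$$

Theorem 1 transfers both bounds to $K$ and $M$.

*Wang transform.* Write $t=\Phi(-z)$, and let $\mathsf m(z)=\Phi(-z)/\Phi'(z)$ be the Mills ratio. Then $d=1-\mathsf m(z)/\mathsf m(z-\lambda)$. This is continuous and positive, and it tends to $1$ as $t\to1$. As $t\to0$, the expansion $\mathsf m(z)=z^{-1}(1+O(z^{-2}))$ gives

$$d\sim\frac\lambda z\sim\frac{\lambda}{\sqrt{2\ln(1/t)}}.$$

So the hypothesis holds with $s=1/2$. ∎

### D. Proof of Corollary 3

Define $g$ by (14), with $d(x)=c/(c+\ln x)$. Both $g(t)/t$ and $1-d(x)$ are nonnegative and nondecreasing in $x$, so $\sigma$ is nonincreasing in $t$. Also $g(1)=1$ and $g(0+)=0$. Thus $\sigma$ is a spectrum.

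Suppose that $\ln C>c$. Choose $l$ such that $c'=(1-1/l)\ln C>c$, and write $x_i=\ln(e/t_i)$. Since $d$ is decreasing,

$$c'=\int_{x_i}^{x_{i+l-1}}d\le d(x_i)\,(x_{i+l-1}-x_i).$$

Hence $t_{i+l-1}/t_i\le x_i^{-c'/c}$. Since $d\le1$, we also have $x_i\ge1+i\ln\eta$. The series (5) converges, and so $M<\infty$.

Suppose that $\ln C<c$. Choose $c'\in(\ln C,c)$ and take $v(t)=t\,x^{c'/c}$, which is below $1$ for small $t$. By (14),

$$\ln\sigma(t)-\ln\frac{g(v(t))}{v(t)}\ge\frac{c'\ln x}{c+\ln x}+\ln(1-d(x))\longrightarrow c'\qquad(t\to0).$$

So (4) applies on a neighborhood of zero. Its right side is $\int^\infty x^{-c'/c}\,dx=\infty$, and so $K=\infty$. ∎

## REFERENCES

[1] X. Ni and L. Lai, "Risk-Sensitive Reinforcement Learning with ϕ-Divergence-Risk," *IEEE Transactions on Information Theory*, 2025, doi: 10.1109/TIT.2025.3569697.

[2] Y. Chow and M. Ghavamzadeh, "Algorithms for CVaR Optimization in MDPs," *Advances in Neural Information Processing Systems*, vol. 27, 2014.

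[3] A. Tamar, Y. Chow, M. Ghavamzadeh, and S. Mannor, "Policy Gradient for Coherent Risk Measures," *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[4] C. Acerbi, "Spectral Measures of Risk: A Coherent Representation of Subjective Risk Aversion," *Journal of Banking & Finance*, vol. 26, 2002.

[5] S. S. Wang, "A Class of Distortion Operators for Pricing Financial and Insurance Risks," *Journal of Risk and Insurance*, vol. 67, 2000.

[6] N. Bäuerle and A. Glauner, "Minimizing Spectral Risk Measures Applied to Markov Decision Processes," *Mathematical Methods of Operations Research*, vol. 94, 2021.

[7] D. Kim, T. Cho, S. Han, H. Chung, K. Lee, and S. Oh, "Spectral-Risk Safe Reinforcement Learning with Convergence Guarantees," arXiv:2405.18698, 2024.

[8] T. Fissler and J. F. Ziegel, "Higher Order Elicitability and Osband's Principle," *Annals of Statistics*, vol. 44, 2016.

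[9] R. Frongillo and I. A. Kash, "Elicitation Complexity of Statistical Properties," *Biometrika*, vol. 108, 2021.

[10] J. Finocchiaro, R. Frongillo, and B. Waggoner, "Unifying Lower Bounds on Prediction Dimension of Consistent Convex Surrogates," arXiv:2102.08218, 2021.

[11] G. Winkler, "Extreme Points of Moment Sets," *Mathematics of Operations Research*, vol. 13, 1988.

[12] P. Dommel and A. Pichler, "Convex Risk Measures Based on Divergence," arXiv preprint, 2020.

[13] C. Fröhlich and R. C. Williamson, "Tailoring to the Tails: Risk Measures for Fine-Grained Tail Sensitivity," *Transactions on Machine Learning Research*, 2023.

[14] G. G. Lorentz, "Relations Between Function Spaces," *Proceedings of the American Mathematical Society*, vol. 12, 1961.

[15] A. Pensia, V. Jog, and P.-L. Loh, "Communication-Constrained Hypothesis Testing: Optimality, Robustness, and Reverse Data Processing Inequalities," *IEEE Transactions on Information Theory*, vol. 70, 2024.

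[16] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner, "Multi-Observation Elicitation," arXiv:1706.01394, 2017.

[17] A. Ahmadi-Javid, "Entropic Value-at-Risk: A New Coherent Risk Measure," *Journal of Optimization Theory and Applications*, vol. 155, 2012.

[18] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer, 2009.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
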